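\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\def\R{{\mathbb R}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of a corrected synchronization criterion for systems coupled via multiple directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Wu's spanning tree criterion for the synchronization of identical Lipschitz systems coupled via several directed networks, with commuting normal Laplacians and normal inner coupling matrices. The criterion is false as printed. We show that it holds once its product of real parts of eigenvalues is replaced by the least real part of the products, assumed positive, and its inequality is made strict. The corrected threshold is exact for a single network and for Cartesian products. The original threshold follows, with strict inequality, when each network has a symmetric Laplacian or a symmetric inner coupling matrix. The proof bounds each network from below by an orthogonal projection and adds the projections. Commutativity is needed only for the value of the threshold.
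\end{abstract}

\begin{IEEEkeywords}
synchronization, directed graphs, multilayer networks
\end{IEEEkeywords}

\section{Introduction}

Dynamical systems often interact through several networks at once, and these networks may synchronize the systems together although none of them is connected. Wu \cite{wu21} studied this effect for directed networks. In his model, systems with Lipschitz constant $c$ are coupled with strength $\xi$ through networks with Laplacians $L_k$ and inner coupling matrices $D_k$. His main result \cite[Corollary 3.1]{wu21} has the following hypotheses.
\begin{quote}
(H) The $L_k$ are normal and commute, and the reversal of their graph sum has a spanning directed tree. The $D_k$ are normal, and all eigenvalues of their convex combinations have positive real part.
\end{quote}
It asserts that the systems synchronize whenever
\begin{equation}\label{eqn:printed}
\xi\geq \frac{c}{\re(\lambda_L)\re(\lambda_D)}.
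\end{equation}
Here $\lambda_L$ has least real part among the nonzero eigenvalues of the $L_k$, and $\lambda_D$ has least real part among the eigenvalues of convex combinations of the $D_k$.

This statement cannot be proved as printed. Section \ref{sec:sharp} gives networks that satisfy (H) and fail to synchronize for every $\xi>0$. It also shows that equality in Eq. (\ref{eqn:printed}) is insufficient even for two scalar systems. We prove the statement with Eq. (\ref{eqn:printed}) replaced by $\xi\gamma>c$, where
\begin{equation}\label{eqn:gamma}
\gamma=\min_k\ \min_{\lambda,\mu}\ \re(\lambda\mu),
\end{equation}
$\lambda$ runs over the nonzero eigenvalues of $L_k$, and $\mu$ runs over the eigenvalues of $D_k$. If one of $L_k$, $D_k$ is symmetric for each $k$, this gives the strict form of Eq. (\ref{eqn:printed}).

The argument in \cite{wu21} uses simultaneous triangularization to find the spectrum of $\sum_kL_k\otimes D_k$. It then uses a cited theorem on the zero eigenvalue of a Laplacian, a convexity argument, and a Lyapunov matrix inequality taken from earlier papers. The last step is only sketched, and we know of no later proof. Our proof uses none of these results. Its only spectral tool is the spectral theorem for one normal matrix, and the eigenvectors of different networks are never matched. The networks are combined by the observation that a sum $P$ of commuting orthogonal projections satisfies $P^2\succeq P$.

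Several ingredients come from prior work. The squared distance to the synchronized states is a special case of the Lyapunov functions of Wu and Chua \cite{wuchua}, and Lemma \ref{lem:lip} appears within proofs in \cite{wucontract,wu21}. For one network, the quantity $\gamma$ was used by Pereira, Eldering, Rasmussen and Veneziani \cite{pereira} to obtain local synchronization. Undirected networks with matrix weights are treated in \cite{tuna,trinh}, and multiple directed networks that are each strongly connected in \cite{liu}. The contributions here are 1) the counterexamples, 2) the projection argument, and 3) the resulting global threshold for networks that may each be disconnected.

Section \ref{sec:prelim} contains two elementary lemmas. The proof of the corrected criterion opens Section \ref{sec:continuous}, and the rest of that section concerns sharpness and other hypotheses. Section \ref{sec:discrete} treats the discrete-time theorem of \cite{wu21}, which needs a uniform bound when the coupling varies with time.

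\section{Mathematical preliminaries}\label{sec:prelim}

Matrices are real, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. We write $A\succeq B$ if $z^TAz\geq z^TBz$ for all real $z$, without assuming symmetry. A matrix $A$ with an orthonormal basis of complex eigenvectors satisfies $A\succeq0$ if its eigenvalues have nonnegative real parts, as one sees by expanding $z$ in that basis.

Graphs have vertex set $\{1,\dots,n\}$ with $n\geq2$ and weights $a_{ij}\geq0$. There is an edge from $i$ to $j$ if $a_{ij}>0$. The Laplacian is given by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$, so $Le=0$ for $e=(1,\dots,1)^T$.

\begin{definition}
Given graphs with Laplacians $L_1,\dots,L_r$, their {\em graph sum} is the graph with Laplacian $\sum_kL_k$. A graph is {\em rooted} if some vertex, called a root, can be reached from every vertex by a directed path. Equivalently, its reversal has a spanning directed tree.
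\end{definition}

The first lemma is the usual maximum principle.

\begin{lemma}\label{lem:max}
If a graph with Laplacian $L$ is rooted, then every $v\in\R^n$ with $Lv=0$ is a multiple of $e$.
\end{lemma}
\begin{IEEEproof}
If $v$ is maximal at $i$, then $\sum_ja_{ij}(v_i-v_j)=0$ forces $v_j=v_i$ along every edge leaving $i$. Following a path to the root shows that $v$ is maximal there. The same holds for $-v$, so $v$ is constant.
\end{IEEEproof}

For $x=(x_1,\dots,x_n)$ with $x_i\in\R^m$, the orthogonal projection $\Pi=(I-\frac1nee^T)\otimes I$ subtracts the mean of the $x_i$ from each of them. Its kernel consists of the states with $x_1=\dots=x_n$. Given $f$, let $F(x,t)=(f(x_1,t),\dots,f(x_n,t))$.

\begin{lemma}\label{lem:lip}
If $f(\cdot,t)$ has Lipschitz constant $c$, then $\|\Pi F(x,t)\|\leq c\|\Pi x\|$.
\end{lemma}
\begin{IEEEproof}
The state $y=x-\Pi x$ lies in $\ker\Pi$, and hence so does $F(y,t)$. Thus $\|\Pi F(x,t)\|\leq\|F(x,t)-F(y,t)\|\leq c\|x-y\|$.
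\end{IEEEproof}

\section{Continuous-time systems}\label{sec:continuous}

The state equation is
\begin{equation}\label{eqn:main}
\dot x=F(x,t)-\xi Mx,\qquad M=\sum_{k=1}^rL_k\otimes D_k.
\end{equation}
Throughout this section $\xi>0$, the $L_k$ are Laplacians, the $D_k$ are $m$ by $m$ matrices, and $f$ is continuous with Lipschitz constant $c\geq0$ in its first argument. Eq. (\ref{eqn:main}) {\em synchronizes} if every solution satisfies $x_i-x_j\to0$ for all $i,j$, that is, $\Pi x\to0$.

\begin{theorem}\label{thm:main}
Suppose that all $L_k$ and $D_k$ are normal, the graph sum is rooted, and $\gamma>0$. Then Eq. (\ref{eqn:main}) synchronizes for all sufficiently large $\xi$. If the $L_k$ commute, then $\xi>c/\gamma$ suffices.
\end{theorem}
\begin{IEEEproof}
Let $P_k$ be the orthogonal projection whose kernel is $\ker L_k$. Let $v$ and $w$ run over orthonormal eigenbases of $L_k$ and $D_k$, with eigenvalues $\lambda$ and $\mu$. The vectors $v\otimes w$ form an orthonormal eigenbasis of $L_k\otimes D_k-\gamma P_k\otimes I$. The eigenvalue is $0$ if $\lambda=0$, and $\lambda\mu-\gamma$ otherwise. Hence
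\[
L_k\otimes D_k\succeq\gamma P_k\otimes I.
\]

Put $P=\sum_kP_k$. Since $v^TPv=\sum_k\|P_kv\|^2$ for real $v$, the kernel of $P$ is $\bigcap_k\ker L_k$. This is spanned by $e$, by Lemma \ref{lem:max} applied to the graph sum. If $\sigma>0$ is the least nonzero eigenvalue of $P$, summing over $k$ gives
\[
M\succeq\gamma P\otimes I\succeq\gamma\sigma\Pi.
\]

Let $z=\Pi x$. Then $Mx=Mz$, so by Lemma \ref{lem:lip}
\begin{equation}\label{eqn:energy}
\begin{split}
\tfrac12\tfrac{d}{dt}\|z\|^2&=z^T\Pi F(x,t)-\xi z^TMz\\
&\leq c\|z\|^2-\xi z^TMz.
\end{split}
\end{equation}
This is at most $(c-\xi\gamma\sigma)\|z\|^2$, so $z\to0$ exponentially when $\xi\gamma\sigma>c$.

Finally, suppose that the $L_k$ commute. Each $P_k$ is a polynomial in $L_k$: take one that vanishes at $0$ and equals $1$ at the other eigenvalues. So the $P_k$ commute, each $P_kP_l$ is an orthogonal projection, and
\[
P^2=P+\sum_{k\neq l}P_kP_l\succeq P.
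\]
Thus $\sigma^2\geq\sigma$, which gives $\sigma\geq1$.
\end{IEEEproof}

The estimate is made at each instant separately. The threshold $c/\gamma$ therefore also applies to piecewise continuous $L_k(t)$ and $D_k(t)$, provided that the hypotheses, including commutativity, hold at each $t$, and $\gamma>0$ is a lower bound for the minimum in Eq. (\ref{eqn:gamma}) at all times.

\begin{corollary}\label{cor:wu}
Assume (H), and suppose that for each $k$ at least one of $L_k$, $D_k$ is symmetric. Then Eq. (\ref{eqn:main}) synchronizes if Eq. (\ref{eqn:printed}) holds with strict inequality.
\end{corollary}
\begin{IEEEproof}
Gershgorin's theorem gives $\re(\lambda_L)>0$, and (H) gives $\re(\lambda_D)>0$. In Eq. (\ref{eqn:gamma}) one of $\lambda,\mu$ is real, so $\re(\lambda\mu)=\re(\lambda)\re(\mu)$. Hence $\gamma\geq\re(\lambda_L)\re(\lambda_D)$.
\end{IEEEproof}

\subsection{Sharpness and counterexamples}\label{sec:sharp}

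Let $K_1,\dots,K_r$ be normal Laplacians of rooted graphs, each with at least two vertices. The Cartesian product of these graphs is the graph sum of the networks
\begin{equation}\label{eqn:product}
L_k=I\otimes\cdots\otimes K_k\otimes\cdots\otimes I,
\end{equation}
where $K_k$ is the $k$-th factor. For $r=1$ this is any single rooted network with a normal Laplacian. For $r\geq2$ every network is disconnected.

\begin{theorem}\label{thm:sharp}
Let the $L_k$ be as in Eq. (\ref{eqn:product}), and let the $D_k$ be normal. Then Eq. (\ref{eqn:main}) synchronizes for every $f$ with Lipschitz constant $c$ if and only if $\xi\gamma>c$.
\end{theorem}
\begin{IEEEproof}
The $L_k$ are normal and commute. Their graph sum is rooted, since the coordinates of a vertex can be moved to their roots one at a time. Theorem \ref{thm:main} gives sufficiency.

For necessity, let $k,\lambda,\mu$ attain the minimum in Eq. (\ref{eqn:gamma}). Choose eigenvectors with $K_ku=\lambda u$ and $D_kw=\mu w$, and put $v=e\otimes\cdots\otimes u\otimes\cdots\otimes e$. Then $L_kv=\lambda v$, and $L_lv=0$ for $l\neq k$. For $f(y,t)=cy$, the function
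\[
x(t)=\exp\big((c-\xi\lambda\mu)t\big)\,v\otimes w
\]
is a complex solution of Eq. (\ref{eqn:main}). Since $\lambda\neq0$, the vector $v$ is not constant. If $\xi\gamma\leq c$, then $\Pi x(t)\not\to0$, so the real or the imaginary part of $x$ is a solution that does not synchronize.
\end{IEEEproof}

For example, take $r=1$ and the directed $4$-cycle, with
\[
L_1=\begin{pmatrix}1&-1&0&0\\0&1&-1&0\\0&0&1&-1\\-1&0&0&1\end{pmatrix},\quad
D_1=\begin{pmatrix}1&-b\\b&1\end{pmatrix}
\]
and $b>0$. The eigenvalues are $0,2,1\pm\mathrm{i}$ and $1\pm b\mathrm{i}$ respectively. So (H) holds, and Eq. (\ref{eqn:printed}) reads $\xi\geq c$. However, $\gamma=\re((1+\mathrm{i})(1+b\mathrm{i}))=1-b$, and the true condition is $\xi(1-b)>c$. For $b\geq1$ no coupling strength suffices, even when $f=0$.

The failure persists for two networks with different inner coupling matrices. In Eq. (\ref{eqn:product}), let $K_1$ be the Laplacian of this cycle and $K_2$ that of a single undirected edge, and put $D_2=I$. The convex combinations of $D_1$ and $D_2$ have eigenvalues with real part $1$, so (H) holds, and again $\gamma=1-b$.

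Strict inequality is also necessary. Take one undirected edge of weight $1$, with $m=1$, $D_1=1$ and $f(y,t)=cy$ for some $c>0$. Eq. (\ref{eqn:printed}) allows $\xi=c/2$, and at this value $x_1-x_2$ is constant.

\subsection{Balanced networks}

Under the symmetry assumption of Corollary \ref{cor:wu}, an explicit threshold requires neither normality nor commutativity. A graph is {\em balanced} if $L^Te=0$. This includes every graph with a normal Laplacian, since then $\|L^Te\|=\|Le\|=0$. Write $A^s=\frac12(A+A^T)$. For a balanced graph, $L^s$ is the Laplacian of the undirected graph with weights $\frac12(a_{ij}+a_{ji})$, which is the mirror graph of \cite{olfati}. In particular $L^s\succeq0$.

\begin{theorem}\label{thm:balanced}
Suppose that every network is balanced and the graph sum is rooted. Let $\delta>0$, and suppose for each $k$ that $D_k\succeq\delta I$ and that one of $L_k$, $D_k$ is symmetric. Then the second smallest eigenvalue $a$ of $S=\sum_kL_k^s$ is positive, and Eq. (\ref{eqn:main}) synchronizes if $\xi>c/(a\delta)$.
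\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:max} applied to $S$ gives $a>0$. Since one factor is symmetric, the symmetric part of $L_k\otimes(D_k-\delta I)$ is $L_k^s\otimes(D_k^s-\delta I)\succeq0$. Hence $M\succeq\delta S\otimes I\succeq a\delta\Pi$, and Eq. (\ref{eqn:energy}) completes the proof.
\end{IEEEproof}

\subsection{Arbitrary constant coupling}

When $\gamma\leq0$, one network may still compensate for another. The following standard perturbation argument determines exactly when strong constant coupling synchronizes all Lipschitz systems, under (H) or otherwise. Its threshold is not given in terms of eigenvalues alone.

\begin{theorem}\label{thm:linear}
For constant Laplacians $L_k$ and constant matrices $D_k$, the following are equivalent.
\begin{enumerate}
\item For every Lipschitz $f$, Eq. (\ref{eqn:main}) synchronizes for all sufficiently large $\xi$.
\item The linear system $\dot x=-Mx$ synchronizes.
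\end{enumerate}
\end{theorem}
\begin{IEEEproof}
To obtain 2) from 1), take $f=0$ and rescale time. Conversely, 2) says that all solutions of $\dot z=-\Pi Mz$ in the range of $\Pi$ tend to $0$. So $\|\exp(-t\Pi M)\Pi\|\leq\kappa\exp(-\alpha t)$ for some $\kappa,\alpha>0$ and all $t\geq0$. Along Eq. (\ref{eqn:main}), $z=\Pi x$ satisfies $\dot z=-\xi\Pi Mz+\Pi F(x,t)$. By variation of constants and Lemma \ref{lem:lip}, the function $g(t)=\exp(\xi\alpha t)\|z(t)\|$ obeys
\[
g(t)\leq\kappa g(0)+\kappa c\int_0^tg(s)\,ds.
\]
Gronwall's inequality gives $g(t)\leq\kappa g(0)\exp(\kappa ct)$, so $z\to0$ when $\xi>\kappa c/\alpha$.
\end{IEEEproof}

\section{Discrete-time systems}\label{sec:discrete}

The discrete-time model of \cite{wu21} is
\begin{equation}\label{eqn:discrete}
\begin{split}
x(p+1)&=W(p)F(x(p),p)+u(p),\\
W(p)&=I-\sum_kG_k(p)\otimes D_k(p).
\end{split}
\end{equation}
For each $p$, the $G_k(p)$ are commuting normal matrices with $G_k(p)e=0$. They have a common orthonormal eigenbasis $v_1=e/\sqrt n,v_2,\dots,v_n$, which may depend on $p$. Let $\lambda_{ki}(p)$ be the eigenvalue of $G_k(p)$ on $v_i$. The next proof condenses that of \cite[Theorem 4.1]{wu21}, in the manner of \cite{wucontract}.

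\begin{theorem}\label{thm:discrete}
Let $C$ be nonsingular and $c>0$. Suppose that $\Pi u(p)\to0$ and that
\[
\|C(f(y,p)-f(y',p))\|^2\leq c\|C(y-y')\|^2
\]
for all $y,y',p$. If there is $\beta<1$ such that
\begin{equation}\label{eqn:beta}
\sqrt c\,\Big\|I-\sum_k\lambda_{ki}(p)CD_k(p)C^{-1}\Big\|\leq\beta
\end{equation}
for all $p$ and all $i\geq2$, then every solution of Eq. (\ref{eqn:discrete}) satisfies $\Pi x(p)\to0$.
\end{theorem}
\begin{IEEEproof}
The change of variables $x_i\mapsto Cx_i$ reduces the claim to the case $C=I$. The matrix $\Pi W(p)$ sends $v_1\otimes w$ to $0$, and for $i\geq2$ it sends $v_i\otimes w$ to $v_i\otimes(I-\sum_k\lambda_{ki}(p)D_k(p))w$. Hence $\Pi W(p)=\Pi W(p)\Pi$ and $\|\Pi W(p)\|\leq\beta/\sqrt c$. By Lemma \ref{lem:lip}, with Lipschitz constant $\sqrt c$,
\[
\|\Pi x(p+1)\|\leq\beta\|\Pi x(p)\|+\|\Pi u(p)\|.
\]
So $\|\Pi x(p)\|$ is bounded, and its upper limit $s$ satisfies $s\leq\beta s$. Thus $s=0$.
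\end{IEEEproof}

In \cite{wu21} the left side of Eq. (\ref{eqn:beta}) is only required to be less than $1$ at each $p$. This is the same condition when the coupling is constant or takes finitely many values, but it is insufficient in general. Let $G_1$ be the Laplacian of one undirected edge of weight $1$, and take $r=m=1$, $f(y,p)=y$, $C=c=1$, $u=0$ and $D_1(p)=2^{-p-3}$. The left side of Eq. (\ref{eqn:beta}) is $1-2^{-p-2}$, and step $p$ multiplies $x_1-x_2$ by this number. Since $\prod_{p\geq0}(1-2^{-p-2})\geq\frac12$, the two systems do not synchronize.

\section{Conclusions}

For normal Laplacians and normal inner coupling matrices with $\gamma>0$, the spanning tree criterion rests on two facts. First, each network damps all directions orthogonal to its own kernel at rate at least $\xi\gamma$. Secondly, if the graph sum is rooted, only the synchronized states lie in all of these kernels. For commuting Laplacians this gives synchronization of Lipschitz systems when $\xi\gamma>c$, and Cartesian products attain this threshold for any number of networks. The original criterion fails because two complex numbers in the right half plane can have their product in the left half plane.

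\begin{thebibliography}{9}

\bibitem{wu21}
C.~W. Wu, ``Synchronization in dynamical systems coupled via multiple directed networks,'' arXiv:2011.07206, 2020. Statements and numbering refer to the version dated March 24, 2021.

\bibitem{wuchua}
C.~W. Wu and L.~O. Chua, ``Synchronization in an array of linearly coupled dynamical systems,'' {\em IEEE Transactions on Circuits and Systems--I}, vol.~42, no.~8, pp.~430--447, 1995.

\bibitem{wucontract}
C.~W. Wu, ``On some properties of contracting matrices,'' arXiv:math/0604457, 2006.

\bibitem{pereira}
T.~Pereira, J.~Eldering, M.~Rasmussen, and A.~Veneziani, ``Towards a theory for diffusive coupling functions allowing persistent synchronization,'' {\em Nonlinearity}, vol.~27, pp.~501--525, 2014.

\bibitem{tuna}
S.~E. Tuna, ``Synchronization under matrix-weighted Laplacian,'' arXiv:1408.1588, 2014.

\bibitem{trinh}
M.~H. Trinh and H.-S. Ahn, ``Theory and applications of matrix-weighted consensus,'' arXiv:1703.00129, 2017.

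\bibitem{liu}
X.~Liu, ``Synchronization and control for multi-weighted and directed complex networks,'' arXiv:2103.15230, 2021.

\bibitem{olfati}
R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' {\em IEEE Transactions on Automatic Control}, vol.~49, no.~9, pp.~1520--1533, 2004.

\end{thebibliography}

\end{document}
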